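# How Many Heterogeneous Systems Can Share a Controller? Capacity and Cost of Federated LQR

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the federated linear quadratic regulator (LQR) problem, in which $M$ agents with different dynamics use one static feedback gain, without assuming that heterogeneity is small. Each agent has $n$ states and $m\asymp n$ inputs, and is an independent Gaussian perturbation of a nominal system. We ask: (i) *How many agents can one gain stabilize?* (ii) *What does sharing it cost?* (iii) *Can clustering avoid that cost?* We prove a sharp phase transition. Below a deterministic threshold, one gain serves exponentially many agents at bounded cost. Above it, the capacity of a gain is $\Theta(m)$ agents, and the optimal average cost is $e^{\Theta(M)}$ for $M$ up to a constant fraction of $m$. Serving every agent at cost $\beta$ then takes $\Theta(\lceil M/\log\beta\rceil)$ gains. The lower bounds cover gains of any size, designed with full knowledge of the fleet. They are matched by `RegisterLQR`, a two-round federated algorithm that needs no initial stabilizing gain.

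## 1 Introduction

Policy gradient methods solve the LQR problem for a single system (Fazel et al., 2018). Wang, Toso, Mitra and Anderson (2026) proposed to pool the data of $M$ similar systems by minimizing their average cost over one gain. Their algorithm, `FedLQR`, achieves a speedup proportional to $M$, up to a heterogeneity bias. It assumes that heterogeneity is small and that a common stabilizing gain is given. They argue from two scalar examples that low heterogeneity is necessary.

**Motivation.** Consider a fleet of large machines built from one design, with an independent manufacturing error in every coefficient. These errors can add up to a perturbation as large as the design itself, which is outside the range of perturbative guarantees. Scalar examples say little here, because a gain with $mn$ entries can be tailored to the machines at hand. This raises three questions.

**Q1.** *For which heterogeneity levels and fleet sizes does a common stabilizing gain exist?*

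**Q2.** *How much worse is the best common gain than the agents' own optimal gains?*

**Q3.** *When one gain is not enough, how many are needed?*

**Challenges:** First, the gain may depend on all the agents, so it is not enough to understand a fixed gain applied to a random system. Second, stability is sensitive to exponentially small changes of the gain, and stabilizing gains can be exponentially large. Ruling out all gains at the correct fleet size requires probability bounds of order $e^{-cn^2}$ for eigenvalues of non-normal matrices. Third, an existence proof must meet $M$ non-convex constraints without a small parameter.

**Our Contributions:**

- **A sharp threshold.** A number $\varrho_*$, determined by the nominal model and the noise levels, separates two phases. If $\varrho_*<1$, one gain stabilizes $e^{cn}$ agents (Theorem 1). If $\varrho_*>1$, no gain stabilizes $Cm$ agents, even if they are selected from an exponentially large pool (Theorem 3).
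- **Sharing at high heterogeneity.** `RegisterLQR` stabilizes almost every fleet of $m-1$ agents, however different they are. For $M\le m/20$ its cost is at most $e^{CM}$, uniformly in the dimension (Theorem 2).
- **The price of heterogeneity.** Above the threshold, every common gain costs at least $ce^{cM}$. This determines the order of the capacity, of the exponent of the cost, and of the number of clusters (Corollary 1).
- **A large deviation bound.** Our main tool bounds the probability that a Gaussian matrix with a general mean is much more stable than it typically is (Lemma 4).

## 2 Related Work

Wang et al. (2026) bound the gap between common and individual optima by a quadratic function of the heterogeneity. Stamouli et al. (2025) refine the heterogeneity measure. Fujinami et al. (2025) and Lee and Matni (2026) prove convergence to the minimizer of the average cost, again for small heterogeneity. We know of no earlier matching bounds on the capacity or the optimal cost at high heterogeneity.

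- **Simultaneous stabilization:** Worst-case versions of the problem are NP-hard (Blondel and Tsitsiklis, 1997), and controller memory enlarges the set of feasible fleets (Zeng et al., 2026). Ghosh and Byrnes (1983) and Ghosh and Wang (2000) give sufficient conditions for simultaneous pole placement of generic plants. The qualitative part of Theorem 2 belongs to this tradition. Our construction perturbs a degenerate controller, as in Wang (1992), and signals through the state, an idea that goes back to Witsenhausen (1968). Its explicit form is what yields the cost bound. Preiss and Sukhatme (2021) study how many controllers are needed to cover a family of tasks.
- **Random matrices:** For a fixed, well-conditioned gain, the resolvent condition in Definition 1 is the known description of the spectral boundary of a deformed i.i.d. matrix (Ahmadian et al., 2015; Bordenave and Capitaine, 2016). The functional $h$ in Section 8 comes from the corresponding determinant formula in free probability (Zhong, 2021). Ben Arous and Zeitouni (1998) prove large deviations at speed $n^2$ for centered Gaussian matrices, whose eigenvalue density is explicit. We need a bound that is uniform over means and covariances. Its proof uses a partial Schur decomposition in the manner of Edelman (1997).

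## 3 Notation

We write $\|X\|$ for the spectral norm and $\rho(X)$ for the spectral radius, and set $\tau X=\frac1n\operatorname{tr}X$ and $\|X\|_\tau=\|X\|_F/\sqrt n$. The symbol $\oint$ denotes the average over the unit circle, and $[X;Y]$ denotes vertical stacking. Positive constants $c,C$ depend only on the parameters $\kappa$ and $\delta$ below, and may change between occurrences. All probabilistic statements assume $n\ge C$.

## 4 Problem Setup

**Federated LQR:** Agent $i\in[M]$ follows $x_{t+1}=A^{(i)}x_t+B^{(i)}u_t$, with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $\mathbb E x_0x_0^\top=I$. Under $u_t=-Kx_t$, its cost per state coordinate is

$$J^{(i)}(K)=\frac1n\,\mathbb E_{x_0}\sum_{t\ge0}\big(x_t^\top Qx_t+u_t^\top Ru_t\big).$$

For a nonempty group $S\subseteq[M]$, the federated problem is

$$J_S^*=\inf_K\frac1{|S|}\sum_{i\in S}J^{(i)}(K).$$

Up to the factor $1/n$, this is the objective of Wang et al. (2026). It is finite exactly when $S$ has a common stabilizing gain.

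Let $\Theta=[A\ B]$ be a deterministic nominal model. The agents are

$$\Theta^{(i)}=[A^{(i)}\ B^{(i)}]=\Theta+W^{(i)}N,\qquad N=\operatorname{diag}(\sigma_1I_n,\sigma_2I_m),$$

where all entries of all $W^{(i)}$ are independent $\mathcal N(0,1/n)$. The differences between agents therefore have spectral norm of order one.

For a gain $K$, define

$$V_K=[I;-K],\qquad L_K=A-BK,\qquad L_K^{(i)}=A^{(i)}-B^{(i)}K,$$

$$D_K=\sigma_1^2I+\sigma_2^2K^\top K,\qquad X_K(z)=I-zL_K,\qquad \Phi_K(z)=V_KX_K(z)^{-1}.$$

**Assumption 1.** For some $\kappa\ge1$:

1. $n/\kappa\le m\le n$ and $\|\Theta\|\le\kappa$.
2. The numbers $\sigma_1,\sigma_2$, the singular values of $B$, and the eigenvalues of $Q$ and $R$ lie in $[1/\kappa,\kappa]$.
3. Some $K_0$ satisfies $\rho(L_{K_0})<1$ and $\|\Phi_{K_0}(z)\|\le\kappa$ for $|z|\le1$.

The gain $K_0$ need only stabilize the nominal model. Assumption 1 is in force unless stated otherwise, and $\delta\in(0,1)$ is fixed.

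## 5 The Critical Level of Heterogeneity

**Definition 1.** (Critical radius) Let $\varrho_*=\inf_K\varrho(K)$, where

$$\varrho(K)=\inf\Big\{\varrho>\rho(L_K):\ \big\|D_K^{1/2}(wI-L_K)^{-1}\big\|_\tau\le1\text{ for all }|w|\ge\varrho\Big\}.$$

Multiplying $(\Theta,N)$ by $\lambda>0$ multiplies $\varrho_*$ by $\lambda$. For high-dimensional analogues of the scalar examples of Wang et al. (2026), the radius is explicit.

**Proposition 1.** *If $A=\alpha I$ with $\alpha\ne0$, $B=I$ and $\sigma_2\le1$, then $\varrho_*=s:=\sqrt{\sigma_1^2+\alpha^2\sigma_2^2}$.*

**Proof:** The gain $K=\alpha I$ has $\varrho(K)=s$. Suppose that $\varrho(K)<\varrho<s$ for some $K$. Put $w=s^2/(\alpha\sigma_2^2)$, so that $|w|\ge s$, and put $G=(wI-L_K)^{-1}$. The Schwarz lemma at infinity gives $\|D_K^{1/2}G\|_\tau\le\varrho/|w|$. Since $(w-\alpha)\tau G+\tau(KG)=1$, the Cauchy–Schwarz inequality gives

$$1\le\|D_K^{1/2}G\|_\tau^2\Big(\frac{(w-\alpha)^2}{\sigma_1^2}+\frac1{\sigma_2^2}\Big)\le\frac{\varrho^2}{w^2}\cdot\frac{w^2}{s^2}<1,$$

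a contradiction. $\square$

## 6 The `RegisterLQR` algorithm

**Algorithm description:** We use the last $r$ state coordinates as a register. A group of *write* inputs solves a linear system so that, if the plant is agent $i$, the register next holds a tiny copy of the action that agent $i$ wants. A group of $r$ *read* inputs amplifies the register and plays that action. Each plant thus selects its own feedback law, although the gain is linear, static and common to all.

Let $\Pi_1\in\mathbb R^{m\times r}$ and $\Pi_2$ consist of disjoint sets of columns of $I_m$, corresponding to the read and write inputs. Let $\bar K$ be a preliminary gain with $\Pi_1^\top\bar K=0$. Set

$$S_\epsilon=\operatorname{diag}(I_{n-r},\epsilon I_r),\qquad E_\epsilon=\begin{bmatrix}S_\epsilon\\ [0\ \ \Pi_1]-\bar KS_\epsilon\end{bmatrix},\qquad E_{\rm w}=\begin{bmatrix}0\\ \Pi_2\end{bmatrix}.$$

Split $\Theta^{(i)}=[\Theta^{(i)}_{\rm top};\Theta^{(i)}_{\rm reg}]$, where the second block has $r$ rows. Let $\mathsf T$ stack the blocks $\Theta^{(i)}_{\rm reg}$, and let $\mathsf F$ stack matrices $F^{(i)}\in\mathbb R^{r\times n}$. Define

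$$\mathsf V_\epsilon=E_\epsilon+E_{\rm w}(\mathsf TE_{\rm w})^{\dagger}(\epsilon\mathsf F-\mathsf TE_\epsilon).\tag{1}$$

The matrix $\mathsf V_0$ does not depend on $\mathsf F$. Its rows include those of $I_n$, so $\mathsf V_0^\top\mathsf V_0\succeq I$.

> **Algorithm 1** (`RegisterLQR`). **Input:** $r,\Pi_1,\Pi_2,\bar K$ and $\epsilon>0$.
> 1. Each agent sends $\Theta^{(i)}_{\rm reg}$. The server broadcasts $\mathsf V_0$.
> 2. Each agent solves a state feedback problem with $r$ inputs to find $F^{(i)}$ such that $[\Theta^{(i)}_{\rm top}\mathsf V_0;F^{(i)}]$ is stable. It sends $F^{(i)}$.
> 3. The server returns the gain $K$ defined by $\mathsf V_\epsilon=V_KS_\epsilon$.

Each agent uses its own model, but uploads only $r$ of its rows and the matrix $F^{(i)}$.

**Lemma 1.** (Closed loop) *If $\mathsf TE_{\rm w}$ has full row rank, then for every $i$,*

$$S_\epsilon^{-1}L_K^{(i)}S_\epsilon=\big[\Theta^{(i)}_{\rm top}\mathsf V_\epsilon\,;\,F^{(i)}\big].$$

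**Proof:** The first $n$ rows of $\mathsf V_\epsilon$ equal $S_\epsilon$, so $K$ is well defined and $L_K^{(i)}S_\epsilon=\Theta^{(i)}\mathsf V_\epsilon$. By (1), $\mathsf T\mathsf V_\epsilon=\epsilon\mathsf F$. $\square$

## 7 Background on Gaussian matrices

The singular values of a $p\times q$ standard Gaussian matrix with $p\ge q$ lie within $\sqrt q+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$. We use this standard fact without further comment. We also need the following result.

**Lemma 2.** (Bandeira, Boedihardjo and van Handel, 2023, Theorem 2.1 of the arXiv version) *Let $X=H_0+\sum_jg_jH_j$, with Hermitian $d\times d$ matrices $H_j$ and independent standard Gaussians $g_j$. Let $X_{\rm free}=H_0\otimes1+\sum_jH_j\otimes s_j$, with free standard semicircular elements $s_j$. Put*

$$\sigma^2=\Big\|\sum_{j\ge1}H_j^2\Big\|,\qquad v^2=\sup_{\|Y\|_F\le1}\sum_{j\ge1}|\operatorname{tr}H_jY|^2.$$

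*With probability at least $1-e^{-t^2}$, every eigenvalue of $X$ is within $C_0\big(\sqrt{v\sigma}\,(\log d)^{3/4}+vt\big)$ of the spectrum of $X_{\rm free}$, where $C_0$ is universal.*

## 8 Main results

We measure the instability of an $n\times n$ matrix $L$ by

$$\mathcal I(L)=\frac1n\sum_j\log^+|\lambda_j(L)|=\frac1n\oint\log|\det(I-zL)|,$$

where the second equality is Jensen's formula. For a gain $K$, define

$$h(K)=\oint\max_{t\ge0}\big\{\tau\log(X_K^*X_K+tD_K)-t\big\},\qquad g(K)=\tfrac12\,\tau\log(I+K^\top K).$$

Definition 1 optimizes over arbitrarily ill-conditioned gains. The next lemma turns it into statements that are uniform in the dimension.

**Lemma 3.** (The two sides of the threshold)

1. *If $\varrho_*\le1-\delta$, some $K$ with $\rho(L_K)<1$ satisfies $\|\Phi_K(z)\|\le C$ and $\|N\Phi_K(z)\|_\tau\le1-c$ for all $|z|\le1$.*
2. *If $\varrho_*\ge1+\delta$, every $K$ satisfies $h(K)\ge c\,(1+g(K))$.*

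### 8.1 Existence of a common gain

**Theorem 1.** (Below the threshold) *Let $\varrho_*\le1-\delta$ and $M\le e^{cn}$. There is a deterministic gain $K$ such that, with probability at least $1-e^{-cn}$, $J^{(i)}(K)\le C$ for all $i\in[M]$.*

**Theorem 2.** (Any heterogeneity)

1. *Let $M\le m-1$ and $\rho_0>0$. For Lebesgue-almost every fleet, `RegisterLQR` with suitable inputs gives $\rho(L_K^{(i)})<\rho_0$ for all $i$. This holds in every dimension and without Assumption 1.*
2. *Let $M\le m/20$. With probability at least $1-e^{-cn}$, `RegisterLQR` with suitable inputs gives $J^{(i)}(K)\le e^{CM}$ for all $i$.*

**Main Takeaways:** Generic fleets with fewer agents than inputs need no heterogeneity bound to be feasible. The examples of Wang et al. (2026) have two agents and one input, and lie outside this range. The exponential cost has a simple source. Each agent effectively keeps $r\asymp m/M$ inputs, so it needs order $M$ steps to reach its whole state space.

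### 8.2 Limits of a common gain

**Lemma 4.** (Large deviations) *Let $\varepsilon\in(0,1]$, $\theta\in(0,1/100]$ and $k=\lfloor\theta n\rfloor$. For $n\ge n_0(\theta,\kappa)$ and every deterministic $K$,*

$$\mathbb P\big\{\mathcal I(L_K^{(i)})\le\varepsilon\big\}\le\exp\Big(-nk\Big[\tfrac12h(K)-\varepsilon-C\sqrt\theta-2\theta g(K)\Big]\Big).$$

This bound is strong enough to survive a union bound over all gains, which gives our main result.

**Theorem 3.** (Above the threshold) *Let $\varrho_*\ge1+\delta$ and $M\le e^{cn}$. With probability at least $1-e^{-cn}$, the following hold simultaneously for all nonempty $S\subseteq[M]$:*

1. **(Infeasibility)** *If $|S|\ge Cm$, no gain stabilizes all agents in $S$.*
2. **(Cost)** $J_S^*\ge c\,e^{c|S|}$.

**Corollary 1.** *Under the hypotheses of Theorem 3, with probability at least $1-e^{-cn}$:*

1. **(Capacity)** *Every group of at most $m-1$ agents has a common stabilizing gain, and no group of $Cm$ or more has one.*
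2. **(Price of heterogeneity)** *Each agent's own optimal cost is at most $C$. In contrast, $e^{cM}\le J^*_{[M]}\le e^{CM}$ if $C\le M\le m/20$.*
3. **(Clustering)** *For a given $\beta\in[C,e^m]$, the least number of gains needed to give every agent cost at most $\beta$ lies between $c\lceil M/\log\beta\rceil$ and $C\lceil M/\log\beta\rceil$.*

**Discussion:** As $\varrho_*$ crosses one, the capacity falls from exponential to linear in the dimension. In Proposition 1, the transition occurs on the ellipse $\sigma_1^2+\alpha^2\sigma_2^2=1$. Above the threshold, pooling may still reduce gradient variance by a factor $M$, but the optimum being learned deteriorates exponentially in $M$. This applies to every algorithm that outputs one static gain. Clustering does not remove the obstruction, since a bounded cost forces bounded cluster sizes.

## 9 Conclusions and Future Work

For Gaussian fleets in high dimension, we located the heterogeneity level at which a common gain stops being useful. Beyond it, we determined the capacity and the exponent of the optimal cost up to constant factors. The exact constants and the behavior at $\varrho_*=1$ remain open. So do the extensions to non-Gaussian perturbations and to controllers with memory. We also do not know whether $\varrho_*$ can be computed efficiently for a general nominal model.

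## A Appendix

### A.1 Appendix Roadmap

Section A.2 proves the deterministic Lemma 3. Sections A.3 and A.4 prove the existence theorems. Section A.5 proves the large deviation bound, and Section A.6 deduces Theorem 3 and Corollary 1.

### A.2 Proof of Lemma 3

**Outline:** We first show that a gain with small $h$ can be replaced by a well-conditioned one.

**Lemma 5.** *For every $\eta\in(0,1)$ there are $\zeta,\Lambda>0$, depending only on $\eta$ and $\kappa$, with the following property. If $h(K)\le\zeta$ for some $K$, then some $K'$ with $\rho(L_{K'})<1$ satisfies*

$$\|\Phi_{K'}(z)\|\le\Lambda,\qquad \|N\Phi_{K'}(z)\|_\tau^2\le1+\frac{C\eta}{1-|z|}\qquad(|z|<1).$$

*Proof.* Let $V=V_KD_K^{-1/2}$. Then $NV$ has orthonormal columns, and we choose $V_\perp$ so that $N[V\ V_\perp]$ is orthogonal. Put

$$Z(z)=[I\ 0]-z\Theta,\qquad X=ZV=X_KD_K^{-1/2},\qquad \gamma_t=\tau(X^*X+tI)^{-1}.$$

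Throughout, $\zeta\le t\le s\le u\le1$.

**Step 1: the regularized resolvent.** On the circle, let

$$e=\max_{t'\ge0}\{\tau\log(X^*X+t'I)-t'\}-\tau\log X^*X\ \ge0.$$

Then $\oint e=h(K)-2\mathcal I(L_K)\le\zeta$. Concavity gives $t\gamma_t\le\tau\log(X^*X+tI)-\tau\log X^*X\le t+e$. Hence

$$\oint(\gamma_t-1)_+\le\zeta/t,\qquad\oint\gamma_t\le2.\tag{2}$$

**Step 2: a comparison trajectory.** Spectral factorization gives a real rational $Y$, analytic and invertible on the closed disc, with $YY^*=(X^*X+tI)^{-1}$ on the circle. There, $\|Y\|_\tau^2=\gamma_t$ and $\|XY\|\le1$. After multiplying $Y$ on the right by an orthogonal matrix, we may assume $H:=X(0)Y(0)\succ0$. The mean value property of $\log|\det Y|$ gives

$$-2\tau\log H=\oint\tau\log(X_K^*X_K+tD_K)\le t+\zeta.$$

Therefore

$$\oint\|I-XY\|_\tau^2\le2-2\tau H\le-2\tau\log H\le2t.$$

The function $\Psi=VY+\Phi_{K_0}(I-XY)$ satisfies $Z\Psi=I$. So, for every $x_0$, the Taylor coefficients of $\Psi x_0$ form a state-input trajectory of the nominal model starting at $x_0$.

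**Step 3: a static gain.** Write a state-input pair as $Vy+V_\perp y_\perp$. Let $K'$ be the nominal LQR gain for the positive definite stage cost $s\|y\|^2+\|y_\perp\|^2$. Its value matrix $P$ satisfies $P\preceq CI$, by comparison with $K_0$, and

$$P-L_{K'}^\top PL_{K'}\succeq cs\,V_{K'}^\top V_{K'}.$$

Thus $\|V_{K'}\|$ is bounded and $\|L_{K'}^j\|$ decays geometrically, with constants depending only on $s$ and $\kappa$. This bounds $\Phi_{K'}$ on the closed disc.

Write $\Phi_{K'}=VY'+V_\perp Y'_\perp$. Comparing its cost with that of $\Psi$ gives

$$s\oint\|Y'\|_\tau^2+\oint\|Y'_\perp\|_\tau^2\le s\Big(\oint\gamma_t+C\sqrt t\Big)+Ct.\tag{3}$$

We have $\gamma_u=\min_G\{\|G\|_\tau^2+u^{-1}\|I-XG\|_\tau^2\}$ and $I-XY'=ZV_\perp Y'_\perp$. Hence, for a suitable $C\ge1$,

$$q:=\|Y'\|_\tau^2+Cu^{-1}\|Y'_\perp\|_\tau^2-\gamma_u\ge0,\qquad\|N\Phi_{K'}\|_\tau^2\le\gamma_u+q.$$

By (2) and (3),

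$$\oint\big(\|N\Phi_{K'}\|_\tau^2-1\big)_+\le\frac\zeta u+\oint(\gamma_t-\gamma_u)+C\Big(\sqrt t+\frac ts+\frac su\Big).\tag{4}$$

**Step 4: choice of scales.** Let $j_0=\lceil2/\eta\rceil$ and $\zeta=\eta^{2j_0}$. The numbers $\oint\gamma_{\eta^{2j}}$, for $0\le j\le j_0$, are nondecreasing and lie in $[0,2]$. So for some $j<j_0$, the choice $u=\eta^{2j}$, $s=\eta u$, $t=\eta^2u$ has $\oint(\gamma_t-\gamma_u)\le\eta$. The right side of (4) is then at most $C\eta$. The function $\|N\Phi_{K'}\|_\tau^2$ is subharmonic and the Poisson kernel is at most $2/(1-|z|)$, which proves the claim. $\square$

**Part 1 of Lemma 3.** Take a constant $\lambda\in(1,1+\delta]$ so close to one that the scaled model $(\lambda\Theta,\lambda N)$ satisfies Assumption 1 with $2\kappa$. Its critical radius is below one, so it has a gain $K$ with $\varrho(K)<1$.

For this gain and the scaled model, the concave function of $t$ in the definition of $h$ has nonpositive derivative at zero. Its maximum is therefore at $t=0$, and Jensen's formula gives $h(K)=0$.

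Apply Lemma 5 to the scaled model, whose response is $\Phi_{K'}(\lambda z)$. For small $\eta$ we obtain $\lambda^2\|N\Phi_{K'}(\lambda z)\|_\tau^2\le\lambda$ on $|z|\le1/\lambda$. This is the assertion.

**Part 2 of Lemma 3.** For small $\eta$, the conclusion of Lemma 5 implies $\|zN\Phi_{K'}(z)\|_\tau\le1$ on $|z|\le1/(1+\delta/2)$. Setting $w=1/z$ gives $\varrho(K')\le1+\delta/2$, which is impossible. So $h(K)>\zeta$ for every $K$. Taking $t=1$ also gives $h(K)\ge2g(K)-C$. A convex combination of the two bounds finishes the proof. $\square$

### A.3 Proof of Theorem 1

Take $K$ from Lemma 3(1). Fix $|z|\le1$ and let $T=zN\Phi_K(z)$, so that $\|T\|\le C$ and $\|T\|_\tau\le1-c$. Write $W^{(i)}T=\sum_\alpha g_\alpha H_\alpha$, where $H_{(j,k)}=e_je_k^\top T/\sqrt n$. Direct summation gives

$$\sum_\alpha H_\alpha^*YH_\alpha=\tau(Y)T^*T,\qquad\sum_\alpha H_\alpha YH_\alpha^*=\tau(TYT^*)I,\qquad\sum_\alpha H_\alpha^2=\tfrac1nT^\top T.$$

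Realize the semicircular elements on Fock space as $s_\alpha=\ell_\alpha+\ell_\alpha^*$, with $\ell_\alpha^*\ell_\beta=\delta_{\alpha\beta}$. Put $\mathsf a=\sum H_\alpha\otimes\ell_\alpha$ and $\mathsf b=\sum H_\alpha\otimes\ell_\alpha^*$. The three identities give, for $p\ge1$,

$$\|\mathsf a^p\|=\|T\|\,\|T\|_\tau^{p-1},\qquad\|\mathsf b^p\|=\|T\|_\tau^p,\qquad\|\mathsf{ba}\|\le C/n.$$

By Neumann series, $I-\mathsf a-\mathsf b=(I-\mathsf b)(I-\mathsf a)-\mathsf{ba}$ has an inverse of norm at most $C$.

Apply Lemma 2 to the Hermitian dilation of $I-W^{(i)}T$. Here $\sigma\le C$ and $v\le C/\sqrt n$, and we take $t=c\sqrt n$. We obtain $\|(I-W^{(i)}T)^{-1}\|\le C$ with probability at least $1-e^{-cn}$.

The map $z\mapsto T$ is $C$-Lipschitz, and $\|W^{(i)}\|\le C$ with the same probability. A net of constant size therefore extends the bound to the whole disc. Since

$$I-zL_K^{(i)}=(I-W^{(i)}T)X_K(z),$$

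agent $i$ is stable and its response $\Phi_K(I-W^{(i)}T)^{-1}$ has norm at most $C$. Parseval's identity gives $J^{(i)}(K)\le C$. A union bound over the agents completes the proof. $\square$

### A.4 Proof of Theorem 2

**Part 1.** Take $r=1$ and $\bar K=0$, and use the other $m-1$ inputs for writing. Since $M\le m-1$, the matrix $\mathsf TE_{\rm w}$ has full row rank for almost every $\mathsf T$. Fix such a $\mathsf T$.

Because $\mathsf V_0$ has full column rank, the linear map $\Theta^{(i)}_{\rm top}\mapsto Y=\Theta^{(i)}_{\rm top}\mathsf V_0$ is onto. The pair $([Y;0],e_n)$ is controllable for the shift matrix, and hence for almost every $Y$. So $F^{(i)}$ can be chosen to make $[Y;F^{(i)}]$ nilpotent. By Lemma 1, all closed-loop eigenvalues tend to zero as $\epsilon\to0$. $\square$

Part 2 requires a quantitative form of controllability.

**Lemma 6.** *Let $5\le r\le n/4$. Let $Y\in\mathbb R^{(n-r)\times n}$ have independent Gaussian rows, with arbitrary means and a common covariance at least $cI/n$. Outside an event of probability $e^{-n}$, if $\|Y\|\le C$ there are $F$ and $P\succ0$ such that*

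$$P=I+F^\top F+[Y;F]^\top P\,[Y;F],\qquad\|P\|\le e^{Cn/r}.$$

*Proof.* Let $\hat Y=[Y;0]$ and $b=\lfloor r/5\rfloor$. Let $\mathcal S_1$ be the span of the last $r$ coordinate vectors. Let $U_1$ consist of $b$ of these vectors, and reserve $4b$ others as $U_0$. Write $\Pi_j^\perp$ for the projection onto $\mathcal S_j^\perp$.

While $p_j:=\dim\mathcal S_j^\perp\ge2b$, set $H_j=\Pi_j^\perp\hat YU_j$. Let $U_{j+1}$ be an orthonormal basis of its range, and put $\mathcal S_{j+1}=\mathcal S_j\oplus\operatorname{ran}U_{j+1}$. At the first index $k$ with $\dim\mathcal S_k^\perp<2b$, set instead

$$H_k=\Pi_k^\perp\hat YU_0,\qquad p_k=4b,\qquad\mathcal S_{k+1}=\mathbb R^n.$$

Then $k\le n/b$. As a map into $\mathcal S_j^\perp$, each $H_j$ has one dimension equal to $p_j$ and the other at most $p_j/2$. Let $s_j$ be its smallest singular value.

The blocks to which $Y$ is applied are mutually orthogonal, and each is determined by the earlier products. So, given those products, $H_j$ is Gaussian with covariance at least $cI/n$. For a fixed unit vector on its shorter side, the image has norm at most $2x$ with probability at most $(Cx\sqrt{n/p_j})^{p_j}$. A net of $(C/x)^{p_j/2}$ such vectors gives

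$$\mathbb P\{s_j\le x,\ \|H_j\|\le C\mid\text{past}\}\le(C_1xn/p_j)^{p_j/2}.$$

Thus $\xi_j=\frac{p_j}{C_1ns_j}\mathbf 1\{\|H_j\|\le C\}$ satisfies $\mathbb E[\xi_j^{b/2}\mid\text{past}]\le2$. By Markov's inequality, $\prod_j\xi_j\le e^{4n/b}$ except with probability $2^ke^{-2n}\le e^{-n}$. Also $\prod_j(n/p_j)\le(n/b)^k/k!\le e^{n/b}$. Hence $\prod_j(C/s_j)\le e^{Cn/r}$.

Every $x\in\mathcal S_{j+1}$ can be written as $\hat Yx'+x''$, with $x',x''\in\mathcal S_j$ of norm at most $C\|x\|/s_j$. By induction, every unit vector equals $\sum_{t\le k}\hat Y^tv_t$, with $v_t\in\mathcal S_1$ and $\sum_t\|v_t\|\le e^{Cn/r}$.

The pair $(\hat Y,[0;I_r])$ can therefore be steered from any unit state to zero in $k+1$ steps, at quadratic cost $e^{Cn/r}$. Take $F$ and $P$ from its LQR problem with unit weights. $\square$

**Part 2.** Let $r=\lfloor m/(4M)\rfloor\ge5$. Orthogonal changes of state and input coordinates preserve the model. By the singular value decomposition, we may assume that the last $r$ rows of $B$ are $[0\ \Sigma]$, with $\|\Sigma^{-1}\|\le\kappa$.

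Use the first $r$ inputs for reading and the next $m-2r$ for writing. Let the last $r$ rows of $\bar K$ be $\Sigma^{-1}A_{\rm reg}$, where $A_{\rm reg}$ consists of the last $r$ rows of $A$. Let its other rows vanish.

The nominal register rows now annihilate $E_\epsilon$ and $E_{\rm w}$. In (1) we may therefore replace $\mathsf T$ by its centered Gaussian part. With probability at least $1-e^{-cn}$, this part has norm at most $C$. With the same probability $\|(\mathsf TE_{\rm w})^\dagger\|\le C$, because $m-2r\ge m/2\ge2Mr$. On these events,

$$\|\mathsf V_0\|\le C,\qquad\|\mathsf V_\epsilon-\mathsf V_0\|\le C\epsilon(1+\|\mathsf F\|).$$

The blocks $\Theta^{(i)}_{\rm top}$ are independent of $\mathsf T$, and $\mathsf V_0^\top\mathsf V_0\succeq I$. Conditionally on $\mathsf T$, Lemma 6 thus applies to each $\Theta^{(i)}_{\rm top}\mathsf V_0$. With probability at least $1-e^{-cn}$, it gives $\|F^{(i)}\|^2\le\|P^{(i)}\|\le e^{CM}$ for all $i$.

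Take $\epsilon=e^{-C'M}$ with $C'$ large. By Lemma 1, the matrix $\hat L=S_\epsilon^{-1}L_K^{(i)}S_\epsilon$ then satisfies $\hat L^\top P^{(i)}\hat L\preceq P^{(i)}-\frac12I$. Since $[x_t;u_t]=\mathsf V_\epsilon\hat L^tS_\epsilon^{-1}x_0$,

$$J^{(i)}(K)\le C\epsilon^{-2}\|P^{(i)}\|\le e^{CM}.\qquad\square$$

### A.5 Proof of Lemma 4

**Outline:** A nearly stable characteristic polynomial, reduced modulo a polynomial close to $w^k-1$, lies in a set of small volume. One Gaussian row bounds the density of this remainder. An exact change of variables turns the expected density bound into an integral over invariant subspaces, which we then estimate.

Put $a=D_K^{-1/2}$ and $b=L_Ka$. Both have norm at most $C$, uniformly in $K$. The matrix $Y=L_K^{(i)}a$ equals $b$ plus a matrix of independent $\mathcal N(0,1/n)$ entries. Let $p$ be the characteristic polynomial of $L_K^{(i)}$, which is also that of $a^{-1}Y$.

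In this section a prime deletes the first row of a matrix, and $y$ is the first row of $Y$. We write $\varphi$ for the density of an array of independent $\mathcal N(0,1/n)$ entries, and $\chi_H$ for the characteristic polynomial of $H$. Polynomials carry Lebesgue measure on their coefficients.

Let $\mathcal P$ be the set of real monic $f$ of degree $k$ whose coefficients are within $k^{-3}$ of those of $w^k-1$. Its volume is $(2k^{-3})^k$. By Rouché's theorem, each $f\in\mathcal P$ has one root $w_j$ within $k^{-2}$ of each $k$-th root of unity. The derivative of $f$ has modulus at least one at each root, so the Vandermonde determinant of the roots has modulus at least one.

**Step 1: small remainders.** If $\mathcal I(L_K^{(i)})\le\varepsilon$, then $|p(w_j)|\le e^{3n}$ and

$$\prod_j|p(w_j)|=\prod_{p(\lambda)=0}|f(\lambda)|\le3^ne^{\varepsilon nk}=:\Lambda_0.$$

Bound the indicator of the last inequality by $(\Lambda_0/\prod_j|p(w_j)|)^{1-1/n}$, and integrate over the values $p(w_j)$. Each real value and each conjugate pair contributes at most $Cn$. By the Vandermonde bound, $p\bmod f$ therefore lies in a deterministic set of volume at most $\Lambda_0(Cn)^k$.

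For almost every $Y'$, the affine map $y\mapsto p$ is a bijection onto the monic polynomials of degree $n$, by single-input pole placement. Let $T_f$ be the linear part of $y\mapsto p\bmod f$, and let $\Delta_f=\det(T_fT_f^\top)^{1/2}$. Given $Y'$, the density of $p\bmod f$ is at most $n^{k/2}/\Delta_f$. Averaging over $f$ gives

$$\mathbb P\{\mathcal I(L_K^{(i)})\le\varepsilon\}\le e^{\varepsilon nk+Cn\log n}\;\mathbb E\int_{\mathcal P}\frac{df}{\Delta_f}.\tag{5}$$

**Step 2: an exact identity.** Let $\omega_{k,n}=\prod_{j=1}^k|\mathbb S^{n-j}|/|\mathbb S^{k-j}|$ be the volume of the Grassmannian of $k$-planes in $\mathbb R^n$. Let $U$ be a uniform orthonormal $n\times k$ frame. We claim that

$$\mathbb E\int_{\mathcal P}\frac{df}{\Delta_f}=(\det a)^k\,\omega_{k,n}\,\mathbb E_U\int_{\{H\in\mathbb R^{k\times k}:\ \chi_H\in\mathcal P\}}\varphi(a'UH-b'U)\,dH.\tag{6}$$

For almost every $Y$, the roots of $p$ are simple. The real monic factors $f$ of $p$ then correspond to the invariant subspaces of $a^{-1}Y$. Let $U$ and $U_\perp$ be orthonormal bases of such a subspace and of its complement. We evaluate the following integral in two ways, where $\operatorname{Res}$ denotes the resultant:

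$$\int dY\sum_{f\in\mathcal P,\ f\mid p}\frac{\varphi(Y'-b')\,\varphi(yU_\perp)}{|\operatorname{Res}(f,p/f)|}.$$

First fix $Y'$, and change variables from $y$ to $p$, and then to $(f,q)$ with $p=fq$. The Jacobian of $(f,q)\mapsto fq$ is $|\operatorname{Res}(f,q)|$, which cancels the denominator.

Now fix $f$. Adding to $y$ a row that annihilates $U$ preserves $YU$, and hence preserves divisibility by $f$. By dimension, such rows form the whole kernel of $T_f$. So the subspace depends only on $(Y',f)$, and $p\bmod f$ depends on $y$ only through $yU$, with Jacobian $\Delta_f$.

Division with remainder by $f$ has Jacobian one. Thus the Jacobian of $y\mapsto p$ is $\Delta_f$ times that of $yU_\perp\mapsto q$. Integrating $\varphi(yU_\perp)$, and then integrating over $Y'$, gives the left side of (6).

For the second evaluation, write

$$a^{-1}Y=[U\ U_\perp]\begin{bmatrix}H&*\\0&H_2\end{bmatrix}[U\ U_\perp]^\top.$$

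Moving the subspace in a direction $\Omega\in\mathbb R^{(n-k)\times k}$ creates the lower left block $\Omega H-H_2\Omega$. This linear map has determinant $\pm\operatorname{Res}(\chi_H,\chi_{H_2})$, which again cancels the denominator. Using $YU_\perp$ in place of the last block column, the remaining measure is $(\det a)^k\,dH\,d(YU_\perp)$ times Grassmannian volume. Since $YU=aUH$, integrating out $YU_\perp$ gives the right side of (6).

**Step 3: replacing the frame by a Gaussian matrix.** Let $\mathcal S_H(V)=a'VH-b'V$. Let $V$ be $n\times k$ with density $\varphi$, and write $V=U\Gamma$ for its polar decomposition. The frame $U$ is uniform and independent of $\Gamma$. With $\eta=5\sqrt\theta$, the event $\mathcal E=\{\|V^\top V-I\|\le\eta\}$ has probability at least $1/2$.

We have $\mathcal S_{\Gamma^{-1}H\Gamma}(V)=\mathcal S_H(U)\Gamma$, and conjugation preserves both $dH$ and $\chi_H$. Hence

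$$\mathbb E_U\int e^{-\frac n2\|\mathcal S_H(U)\|_F^2}dH\le2\int\mathbb E_V\Big[\mathbf 1_{\mathcal E}\,e^{-\frac n{2(1+\eta)}\|\mathcal S_H(V)\|_F^2}\Big]dH,\tag{7}$$

where both integrals are over $\chi_H\in\mathcal P$.

Fix such an $H$, with eigenvalues $w_j$, and let $X_j=w_ja-b$. Choose $t_j\in[\sqrt\theta,2]$ to maximize $\tau\log(X_j^*X_j+tI)-t$, and call the maximum $\psi_j$. Conjugate eigenvalues receive equal $t_j$.

Let $T$ be the matrix that is diagonal, with entries $t_j$, in a real Schur basis of $H$. Let $\mathcal H$ be the $nk\times nk$ matrix of the quadratic form

$$V\mapsto\|\mathcal S_H(V)\|_F^2+\operatorname{tr}(VTV^\top).$$

On $\mathcal E$ we have $\varphi(V)\le(n/2\pi)^{nk/2}e^{-nk(1-\eta)/2}$ and $\operatorname{tr}(VTV^\top)\le(1+\eta)\sum_jt_j$. A Gaussian integral now bounds the expectation on the right of (7) by

$$\exp\Big(-\frac{nk}2+\eta nk+\frac n2\sum_jt_j\Big)(\det\mathcal H)^{-1/2}.\tag{8}$$

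**Step 4: two bounds on $\det\mathcal H$.** Complexify, and unitarily triangularize the $2\times2$ Schur blocks of $H$. This leaves $T$ unchanged, and the form becomes

$$\sum_j\Big(\Big\|X_j'v_j+\sum_{l<j}H_{lj}\,a'v_l\Big\|^2+t_j\|v_j\|^2\Big).$$

Integrate its Gaussian over $v_k,v_{k-1},\dots$ in turn. Each integral is largest when the shift vanishes. Restoring the deleted row changes each determinant by a factor of at most $C/\sqrt\theta$. Thus

$$\det\mathcal H\ge(c\sqrt\theta)^k\prod_j\det(X_j^*X_j+t_jI).\tag{9}$$

For the second bound, let $\ell=\lfloor n/2\rfloor$, and let $\alpha$ be the $\ell$-th largest singular value of $a'$. Interlacing gives $c^ne^{-ng(K)}\le\det a\le C^\ell\alpha^{n-\ell}$, so $\alpha\ge ce^{-2g(K)}$. The form dominates $c\sqrt\theta\,(\|a'VH\|_F^2+\|V\|_F^2)$, and hence

$$\det\mathcal H\ge(c\sqrt\theta)^{nk}\det(I+\alpha^2H^\top H)^\ell.\tag{10}$$

Take the geometric mean of (9) and (10), with weight $2k/\ell\le5\theta$ on (10). The right side of (9) is at most $e^{Cnk}$, so (8) is at most

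$$\exp\Big(-\frac{nk}2-\frac n2\sum_j\psi_j+C\sqrt\theta\,nk\Big)\det(I+\alpha^2H^\top H)^{-k}.\tag{11}$$

**Step 5: collecting terms.** The maximum over $t\ge0$ in the definition of $h$ is attained in $[0,1]$. Restricting to $t\in[\sqrt\theta,2]$ therefore loses at most $\sqrt\theta$. The restricted maximum is Lipschitz in $w$, with a constant depending only on $\theta$ and $\kappa$. Comparing the sum with an integral gives, for large $n$,

$$\frac1k\sum_j\psi_j\ge h(K)+\frac2n\log\det a-2\sqrt\theta.\tag{12}$$

In the graph chart of the Grassmannian, $\int_{\mathbb R^{k\times k}}\det(I+H^\top H)^{-k}dH=\omega_{k,2k}$. Stirling's formula gives

$$\log\omega_{k,d}\le\frac{k(d-k)}2\log\frac{2\pi e}d+Ck^2+Ck\log d.$$

Consequently,

$$\omega_{k,n}\Big(\frac n{2\pi}\Big)^{(n-1)k/2}\int\det(I+\alpha^2H^\top H)^{-k}dH\le\exp\Big(\frac{nk}2+\frac{k^2}2\log\frac nk+\big(C+2g(K)\big)k^2\Big).$$

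Combine this with (5)–(7), (11) and (12). The powers of $\det a$ cancel, and so do the terms $\pm nk/2$. Since $k\le\theta n$, the remaining exponent is at most

$$-nk\Big[\tfrac12h(K)-\varepsilon-C\sqrt\theta-2\theta g(K)\Big].\qquad\square$$

### A.6 Proofs of Theorem 3 and Corollary 1

By Lemmas 3(2) and 4, we can fix small constants $\varepsilon\le1/2$ and $\theta$ such that, for every $K$,

$$\mathbb P\{\mathcal I(L_K^{(i)})\le\varepsilon\}\le e^{-c(1+g(K))n^2}.\tag{13}$$

These events are independent across agents. With probability at least $1-e^{-cn}$, we also have $\|\Theta^{(i)}\|\le C$ for all $i$. We use this last event only to pass from a gain to a nearby point of a net.

**Infeasibility.** For $j\ge1$, let $\mathcal K_j=\{K:j-1\le g(K)<j\}$. Its elements have norm at most $e^{nj}$. It therefore contains a net of spectral-norm mesh $r_j=e^{-C'nj}$ with at most $e^{Cjmn^2}$ points.

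Suppose that $K\in\mathcal K_j$ stabilizes agent $i$, and let $K'$ be a net point within $r_j$ of $K$. The closed-loop characteristic polynomial is

$$p_K(w)=\det\big(([wI\ \ 0]-\Theta^{(i)})V_K\big).$$

Factor $(I+K^\top K)^{1/2}$ out of both $V_K$ and $V_{K'}$ on the right. This shows that $|p_{K'}(w)-p_K(w)|\le C^ne^{nj}r_j$ for $|w|\le2$. On the circle $|w|=e^\varepsilon$ we have $|p_K(w)|\ge\varepsilon^n$. For large $C'$, Rouché's theorem puts all roots of $p_{K'}$ inside that circle. Hence $\mathcal I(L_{K'}^{(i)})\le\varepsilon$.

By (13), the probability that some net point has this property for some $s$ agents is at most

$$\sum_{j\ge1}M^s\exp\big(Cjmn^2-cjsn^2\big).$$

For $s=\lceil C''m\rceil$ with $C''$ large, this is at most $e^{-n}$. Part 1 of Theorem 3 follows.

**Cost.** Suppose that $K$ has average cost at most $\beta$ on a group of $s$ agents, where $\beta\ge1$. At least $s/2$ of them satisfy $J^{(i)}(K)\le2\beta$. For each of these,

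$$\|K\|_\tau^2\le C\beta,\qquad\oint\big\|(I-zL_K^{(i)})^{-1}\big\|_\tau^2\le C\beta.$$

Recall that $\log|\det(I+G)|$ is at most the nuclear norm of $G$. Since $\mathcal I(L_K^{(i)})=0$, every $K'$ satisfies

$$\mathcal I(L_{K'}^{(i)})=\frac1n\oint\log\Big|\det\Big(I+zB^{(i)}(K'-K)(I-zL_K^{(i)})^{-1}\Big)\Big|\le C\sqrt\beta\,\|K'-K\|_\tau.$$

The ball $\|K\|_\tau^2\le C\beta$ has a net of mesh $c/\sqrt\beta$ with at most $(C\beta)^{mn}$ points. Some net point thus has $\mathcal I\le\varepsilon$ for at least $s/2$ agents. By (13), this has probability at most

$$M^s(C\beta)^{mn}e^{-csn^2/2}.$$

Take $\beta=e^{c's}$ with $c'$ small, and sum over all $s$ above a large constant. The total is at most $e^{-n}$. Smaller groups are covered by the bound $J_S^*\ge1/\kappa$. This proves Theorem 3. $\square$

**Proof of Corollary 1.** Part 1 combines Theorems 2(1) and 3(1), since the fleet has a density.

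For part 2, apply Theorem 2(2) to each single agent and to the whole fleet, and use Theorem 3(2) for the lower bound.

For part 3, Theorem 3(2) shows that one gain can give cost at most $\beta$ to at most $C\log\beta$ agents. Conversely, split the fleet into fixed groups of size at most $\lfloor c\log\beta\rfloor\in[1,m/20]$, and apply Theorem 2(2) to each group. The union bounds are valid after decreasing the constant in $M\le e^{cn}$. $\square$
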